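# The Optimal Time Complexity of Zeroth-Order Distributed Learning When Samples Are Observed but Cannot Be Replayed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that learn from measured costs can rarely evaluate two decisions under the same random sample. They can often observe the sample, as a transmitter observes its channel. This paper determines how much that observation is worth for smooth nonconvex problems. If each local cost has $\beta$ bounded derivatives in a local sample of dimension $s\ge2\beta$, then the optimal time to reach gradient norm $\epsilon$ is of order
$$\epsilon^{-6+20\beta/(2s+5\beta)}+D\epsilon^{-2},$$
where $D$ is the communication delay. The upper bound is attained by a distributed method that exchanges scalars and does not know the sample distribution. The lower bound holds for all randomized algorithms, including those that know the distribution and see each sample before acting. The bounds match up to polylogarithmic factors when the number of parameters is polylogarithmic in $1/\epsilon$, and up to an arbitrarily small power of $\epsilon$ when it is a large constant. In particular, observation alone beats the classical rate $\epsilon^{-4}$ of two queries per sample exactly when $s<5\beta/2$.

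## I. Introduction

### A. Zeroth-order learning without sample replay

In cooperative zeroth-order learning, each agent controls one block of a decision vector and measures a cost that depends on all blocks. The agents exchange delayed scalar messages in order to minimize the average cost [1], [2].

The usual analysis assumes that one random sample can be used at two decisions. With $n$ parameters, $O(n\epsilon^{-4})$ queries then give gradient norm $\epsilon$ [3]. More extensive replay of smooth samples gives $O(n\epsilon^{-3})$ [4]. Lower bounds with replay are studied in [5].

Behmandpoor, Moonen and Patrinos [1] point out that replay is often impossible, because the two queries occupy different time slots. They assume instead that the cost is Lipschitz in the sample. Their bound on the squared gradient after $t$ steps is $O(\mu^2+1/(\mu^2\sqrt t))$, where $\mu$ is the smoothing radius, and this amounts to $\epsilon^{-8}$ steps. Methods that treat the sample as independent noise achieve $O(n^2\epsilon^{-6})$ [2], [6]. These results leave open whether regularity in the sample can make up for the loss of replay.

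### B. Observed samples in resource allocation

In wireless resource allocation (RA), the sample is the channel state, which is measured because it is the input of the policy. In wind farm control, it is the wind speed and direction. An agent can therefore predict its cost from the sample and subtract the prediction.

Such baselines are used in reinforcement learning [7], and related control variates in finite-armed bandits [8]. In numerical integration, regression-based control variates achieve error $N^{-1/2-1/p}$ from $N$ samples, where $p=s/\beta$ [9], [10]. Applying such a rule separately to every function value in a finite-difference method gives the exponent $6-8/(p+2)$. We show that this is not optimal. The table lists exponents of $1/\epsilon$.

| Use of the sample | Exponent | $p=2$ | $p=5/2$ | $p=3$ |
|---|---|---|---|---|
| Analysis of [1] | $8$ | $8$ | $8$ | $8$ |
| Treated as noise [2], [6] | $6$ | $6$ | $6$ | $6$ |
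| Separate integration, using [9], [10] | $6-\frac{8}{p+2}$ | $4$ | $4.22$ | $4.40$ |
| **This paper, optimal** | $6-\frac{20}{2p+5}$ | $3.78$ | $4$ | $4.18$ |

Our method reuses a baseline around an anchor point, an idea borrowed from variance reduction [11]. Our lower bound follows the principle of revealing a hidden chain one link at a time [12], [13].

For exact oracles, the exponent two was recently shown to be optimal in fixed dimension [14], [15]. The construction in [15] uses nested rooms with hidden exits, and ours is similar in spirit. We need two further properties, so we give a separate construction: the links must be revealed by signals of small amplitude, and a ball of radius $r$ may meet only about $r$ of these signals.

The contributions are as follows.

1. We give a distributed method with exponent $6-20/(2p+5)$. The exponent depends on the dimension of a *local* sample, and the delay enters additively.
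2. We prove a matching lower bound for arbitrary algorithms. It accounts for every way of learning the dependence on the sample, including waiting for a sample close to an earlier one.
3. We identify $p=5/2$ as the threshold below which observation beats the classical two-point rate.

## II. System Model

Consider $m$ agents and the problem
$$\underset{\theta=(\theta_1,\dots,\theta_m)\in\mathbb R^n}{\text{minimize}}\quad f(\theta):=\frac1m\sum_{\ell=1}^m f_\ell(\theta),\qquad f_\ell(\theta):=\mathbb E_{\xi\sim\mathcal D_\ell}F_\ell(\theta,\xi).$$
Agent $\ell$ controls the block $\theta_\ell$, which may be empty. Each $\mathcal D_\ell$ is an arbitrary distribution on $[-1,1]^s$.

Fix an integer $\beta\ge1$. Let $\mathcal H(V)$ be the set of functions on $[-1,1]^s$ whose partial derivatives of orders $0,\dots,\beta-1$ are $V$-Lipschitz. A function is *$L$-smooth* if its gradient is $L$-Lipschitz.

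**Assumption II.1 (basic assumptions).** For all $\ell,\theta,\xi$:

1. $F_\ell(\cdot,\xi)$ is $L$-smooth;
2. $F_\ell(\theta,\cdot)\in\mathcal H(V)$;
3. $f(0)-\inf f\le\Delta$.

The first condition is the samplewise smoothness of [3]. For $\beta=1$, the second is the Lipschitz condition of [1]. We assume bounded samples, whereas [1] bounds their second moment.

Throughout, $p:=s/\beta\ge2$. The letters $c,C$ denote positive constants that depend only on $s$ and $\beta$ and may change from line to line.

*Application in RA.* Here $\theta_\ell$ parametrizes the policy of transmitter $\ell$, and $-F_\ell$ is its utility. The sample lists the channel gains on which that utility depends.

## III. Learning Setup

### A. Agent activity and message passing

In slot $t=1,2,\dots$, each agent applies its block of an action $\theta^t$. Agent $\ell$ observes a sample $\xi_\ell^t\sim\mathcal D_\ell$ and the single value $F_\ell(\theta^t,\xi_\ell^t)$. The tuples $(\xi_1^t,\dots,\xi_m^t)$ are i.i.d. over time and may be arbitrarily correlated across agents. An agent may look at its sample before acting, although our method does not need to.

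A message sent after slot $t$ is available to all agents before slot $t+D$, where $D\ge1$. The agents share a random seed. Local computation is not charged.

### B. Time complexity

An algorithm finishes in the first slot in which every agent has committed to its block of the output $\hat\theta$ and applies it. The algorithm is *$\epsilon$-accurate* if
$$\mathbb E\|\nabla f(\hat\theta)\|\le\epsilon$$
on every instance satisfying Assumption II.1.

Let $\mathsf T^\star(\epsilon)$ be the infimum, over $\epsilon$-accurate algorithms, of the worst-case expected finishing time. The worst case is over costs, distributions, block sizes and delays.

## IV. Zeroth-Order Optimization with Baselines

The method uses two estimates, both proved in Appendix A. The first is a standard property of spherical smoothing [16], [17].

**Proposition IV.1 (central differences).** Let $\phi$ be $L$-smooth, let $u$ be uniform on the unit sphere of $\mathbb R^n$, and put
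$$\phi_\mu(u):=\frac{\phi(x+\mu u)-\phi(x-\mu u)}{2\mu}.$$
Then
$$\|\mathbb E[n\phi_\mu(u)u]-\nabla\phi(x)\|\le L\mu,\qquad \mathbb E\,\phi_\mu(u)^2\le\frac2n(\|\nabla\phi(x)\|+L\mu)^2 .$$

The second is a distribution-free form of the rate for noiseless regression; compare [18].

**Proposition IV.2 (interpolation).** Let $h\in\mathcal H(V)$, and let $\xi^1,\dots,\xi^{M+1}$ be i.i.d. on $[-1,1]^s$. Let $\hat h\in\mathcal H(V)$ be any measurably chosen function that agrees with $h$ at the first $M$ points. Then
$$\mathbb E\big(\hat h(\xi^{M+1})-h(\xi^{M+1})\big)^2\le CV^2M^{-2/p}\log(eM).$$

For $\beta=1$, one can take $\hat h(\xi)=\min_{t\le M}\{h(\xi^t)+V\|\xi-\xi^t\|\}$.

## V. Proposed Distributed Learning

Each agent maintains a model of its own cost that is affine in $\theta$ and nonparametric in $\xi$. To *hold* a point means to apply it for consecutive slots. The parameters are specified in Section VI.

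**Algorithm 1: Distributed learning with anchored baselines.** Set $x^0=0$. For $k=0,\dots,\bar k-1$, perform the following steps.

▶ *Baseline update, if $\nu$ divides $k$:*

1. Set $a=x^k$. Hold each of $a,a+re_1,\dots,a+re_n$ for $M$ slots, where $e_i$ are the coordinate vectors. Agent $\ell$ fits interpolants $\hat h_{\ell,0},\dots,\hat h_{\ell,n}$ to the respective observations and defines
$$d_\ell(\xi):=\Big(\frac{\hat h_{\ell,i}(\xi)-\hat h_{\ell,0}(\xi)}r\Big)_{i=1}^n,\qquad b_\ell(\theta,\xi):=\hat h_{\ell,0}(\xi)+\langle d_\ell(\xi),\theta-a\rangle .$$
2. Agent $\ell$ records $\bar M$ further samples. Let $\bar b_\ell(\theta)$ be the average of $b_\ell(\theta,\cdot)$ over them.

▶ *Querying and broadcasting:*

3. Draw independent uniform unit vectors $u^1,\dots,u^Q$ from the shared seed. Hold each point $\theta=x^k\pm\mu u^j$ for $B$ slots. Over those slots, agent $\ell$ computes
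$$\hat f_\ell(\theta):=\bar b_\ell(\theta)+\frac1B\sum_t\big[F_\ell(\theta,\xi_\ell^t)-b_\ell(\theta,\xi_\ell^t)\big].$$
4. Agent $\ell$ broadcasts the $Q$ scalars $y_\ell^j:=[\hat f_\ell(x^k+\mu u^j)-\hat f_\ell(x^k-\mu u^j)]/(2\mu)$.

▶ *Local update, once the scalars have arrived:*

5. Set
$$g^k:=\frac n{Qm}\sum_{j,\ell}y_\ell^ju^j,\qquad x^{k+1}:=x^k-\mu\frac{g^k}{\|g^k\|},$$
with no move if $g^k=0$.

The output is a uniformly random iterate among $x^0,\dots,x^{\bar k-1}$, selected with the shared seed.

Samples and baselines are never transmitted. Each agent does reconstruct the whole iterate from the scalars and the seed, so no parameter privacy is claimed.

## VI. Convergence Study

### A. Further definitions and assumptions

Define
$$K:=\frac{L\Delta}{\epsilon^2},\qquad \lambda:=\frac{LV}{\epsilon^2},\qquad \rho:=\lambda^{p/(2p+5)}.$$

**Assumption VI.1 (accuracy range).** $1\le\lambda\le K^2$.

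For fixed $L,V,\Delta$, this holds for all small $\epsilon$. It implies $1\le\rho\le K$.

With a sufficiently large constant $C_1=C_1(s,\beta)$, the parameters of Algorithm 1 are
$$\mu=\frac{\epsilon}{20L},\qquad r=\frac{\rho\epsilon}L,\qquad M=\lceil\rho^5\rceil,\qquad \iota=\log(eM),\qquad B=\lceil C_1n\rho^4\iota\rceil,$$
$$\bar M=\lceil\rho B\rceil,\qquad Q=32n,\qquad \nu=\lceil\rho/\sqrt n\rceil,\qquad \bar k=\lceil80K\rceil .$$

### B. Main results

**Theorem VI.2 (upper bound).** Under Assumptions II.1 and VI.1, Algorithm 1 is $\epsilon$-accurate. It finishes within
$$CK\big(n^2\lambda^{4p/(2p+5)}\log(e\lambda)+D\big)$$
slots, and each agent broadcasts $O(nK)$ scalars.

*Proof.* See Appendix B.

The exponent comes from the following balance, in which $n$ and logarithms are suppressed. An affine baseline used for $\rho$ steps has error $\rho^2\epsilon^2/L$. Averaging this error down to $\epsilon^2/L$ takes $\rho^4$ slots per step. Learning the baseline to that accuracy takes $(\lambda/\rho^2)^p$ slots. The two costs agree when $\rho^5=(\lambda/\rho^2)^p$.

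The next theorem shows that no algorithm improves on this balance.

**Theorem VI.3 (lower bound).** Let $m\ge2$ and $1\le D\le K^4$, and let Assumption VI.1 hold.

1. If $K\ge C$ and $n\ge\log^2K$, then
$$\mathsf T^\star(\epsilon)\ge\frac{K\big(\lambda^{4p/(2p+5)}+D\big)}{\log^CK}.$$
2. For every $\eta\in(0,1)$ there are $n_0$ and $K_0$, depending only on $\eta,s,\beta$, such that for $n\ge n_0$ and $K\ge K_0$,
$$\mathsf T^\star(\epsilon)\ge K^{1-\eta}\big(\lambda^{4p/(2p+5)}+D\big).$$

With the term $D$ omitted, both bounds hold for a centralized algorithm that knows the sample distribution.

*Proof.* See Appendices C and D.

**Corollary VI.4 (optimal exponent).** Fix $L,V,\Delta,D$. Then
$$\lim_{n\to\infty}\ \liminf_{\epsilon\to0}\frac{\log\mathsf T^\star(\epsilon)}{\log(1/\epsilon)}=\lim_{n\to\infty}\ \limsup_{\epsilon\to0}\frac{\log\mathsf T^\star(\epsilon)}{\log(1/\epsilon)}=6-\frac{20\beta}{2s+5\beta}.$$
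For arbitrary integers $s,\beta\ge1$, a single exponent below four is attainable for all $n$ if and only if $s<5\beta/2$.

*Proof.* The product $K\lambda^{4p/(2p+5)}$ has exponent $2+8p/(2p+5)=6-20/(2p+5)$, which is below four exactly when $p<5/2$. If $s<2\beta$, pad the sample with zeros and apply Theorem VI.2 with $p=2$. ∎

## VII. Consequences for the RA Problem

For $\beta=1$, the optimal exponent is $(12s+10)/(2s+5)$. It equals $34/9$ when a utility is driven by two measured quantities, and it increases to six with $s$.

The relevant dimension is that of one agent's sample. The exponent therefore stays fixed as a network grows, provided that each utility depends on a bounded number of observed gains. This count must include gains that act through the policies of interfering transmitters.

In a densely coupled network, such as the one simulated in [1], $s$ is large. Theorem VI.3 then shows that Lipschitz continuity in the channel gives little worst-case improvement over $\epsilon^{-6}$, even with perfect channel knowledge. A substantially better guarantee must use more structure, such as higher smoothness.

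## VIII. Conclusion

We have determined the optimal accuracy exponent and delay dependence of zeroth-order distributed learning with observed samples, for all $s\ge2\beta$. The optimal power of $n$ remains open, as do the exponents for small fixed $n$. For $s<2\beta$, we have shown only that the exponent is at most $34/9$.

## Appendix A. Preliminaries

**Proof of Proposition IV.1.** By the divergence theorem, $\mathbb E[n\phi_\mu(u)u]$ is the average of $\nabla\phi$ over the ball of radius $\mu$ about $x$. This gives the first bound.

The function $\phi_\mu$ is odd, and its gradient on the sphere has norm at most $\|\nabla\phi(x)\|+L\mu$. For $n\ge2$, apply the spherical Poincaré inequality $\operatorname{Var}\phi_\mu\le\mathbb E\|\nabla\phi_\mu\|^2/(n-1)$. For $n=1$, apply the mean value theorem. ∎

**Proof of Proposition IV.2.** Put $g=\hat h-h$. It is $2V$-Lipschitz and has a zero, so $|g|\le CV$.

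Let $\mathsf m(\xi)\in\mathbb R^{d_0}$ list the monomials of degree less than $\beta$. Divide the cube into $2^{js}$ equal cells. Call an index $t\le M+1$ *regular* if $\mathsf m(\xi^t)$ is a linear combination, with coefficients in $[-1,1]$, of the vectors of at most $d_0$ other samples in its cell.

In each cell, choose among the sample vectors a basis of their span with maximum volume. (This is the barycentric spanner of [19].) By Cramer's rule, every index outside these bases is regular. By exchangeability, index $M+1$ is irregular with probability at most $d_02^{js}/M$.

On each cell, $g$ is within $CV2^{-j\beta}$ of a polynomial of degree less than $\beta$. Also, $g$ vanishes at the first $M$ samples. Hence regularity of $M+1$ implies $|g(\xi^{M+1})|\le CV2^{-j\beta}$.

Let $j_0$ be the largest integer with $2^{j_0s}\le M$. Summing the tail bounds gives
$$\mathbb E\,g(\xi^{M+1})^2\le CV^2\Big(2^{-2\beta j_0}+\frac1M\sum_{j=0}^{j_0}2^{j(s-2\beta)}\Big)\le CV^2M^{-2/p}\log(eM),$$
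because $s\ge2\beta$. ∎

**Lemma A.1 (adaptive Gaussian measurements).** Let $\gamma$ be a standard Gaussian vector. Given $Y_1,\dots,Y_{t-1}$, a deterministic rule either stops or selects a vector $a_t$ and a number $g_t$. It takes at most $N$ steps. Let
$$Y_t=\langle a_t,\gamma\rangle\ \text{ under }\mathbb P_0,\qquad Y_t=\langle a_t,\gamma\rangle+g_t\ \text{ under }\mathbb P_1.$$
Suppose that for each transcript there is a vector $h$ with $\langle a_t,h\rangle=g_t$ at every step taken. Then the total variation distance between the two transcript laws is at most $\frac12(\mathbb E_1\|h\|^2)^{1/2}$.

*Proof.* Write $a_t=\sum_{u<t}\alpha_ua_u+a_t^\perp$, with $a_t^\perp$ orthogonal to the earlier vectors. Then $g_t-\sum_{u<t}\alpha_ug_u=\langle a_t^\perp,h\rangle$.

If $a_t^\perp=0$, then $Y_t=\sum_{u<t}\alpha_uY_u$ under both laws. Otherwise, put $o_t=a_t^\perp/\|a_t^\perp\|$. Given the past, $(Y_t-\sum_{u<t}\alpha_uY_u)/\|a_t^\perp\|$ is normal with variance one. Its mean is $0$ under $\mathbb P_0$ and $\langle o_t,h\rangle$ under $\mathbb P_1$.

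The chain rule and Bessel's inequality give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)=\tfrac12\mathbb E_1\sum_t\langle o_t,h\rangle^2\le\tfrac12\mathbb E_1\|h\|^2 .$$
Pinsker's inequality completes the proof. ∎

## Appendix B. Proof of Theorem VI.2

*Accuracy of the baseline.* The parameters satisfy $VM^{-1/p}\le\rho^2\epsilon^2/L=Lr^2$. Let $\xi$ be a fresh sample. The anchor is fixed before its fitting data are drawn, and a forward difference with step $r$ has error at most $Lr/2$. Proposition IV.2 therefore gives
$$\mathbb E|\hat h_{\ell,0}(\xi)-F_\ell(a,\xi)|^2\le CL^2r^4\iota,\qquad \mathbb E\|d_\ell(\xi)-\nabla F_\ell(a,\xi)\|^2\le CnL^2r^2\iota. \tag{B.1}$$

Put $w=d_\ell(\xi)-\nabla F_\ell(a,\xi)$ and $\theta=x^k\pm\mu u^j$. We always have $\|x^k-a\|\le(\nu-1)\mu\le r/\sqrt n$. Moreover, $u^j$ is independent of $w$. Thus
$$\mathbb E\langle w,\theta-a\rangle^2\le\frac{2(r^2+\mu^2)}n\,\mathbb E\|w\|^2 .$$
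Since $\|\theta-a\|\le2r$, Taylor's inequality and (B.1) yield
$$\mathbb E|F_\ell(\theta,\xi)-b_\ell(\theta,\xi)|^2\le CL^2r^4\iota. \tag{B.2}$$

*The mean of the baseline.* For any $\xi,\xi'$, the function $F_\ell(\cdot,\xi)-F_\ell(\cdot,\xi')$ is $2L$-smooth and bounded in absolute value by $2\sqrt sV$. Its squared gradient norm is therefore at most $16\sqrt sLV$.

The error $\bar b_\ell(\theta)-\mathbb E_\xi b_\ell(\theta,\xi)$ is affine in $\theta$. Its gradient $v_\ell$ is a centered average of $\bar M$ conditionally independent copies of $d_\ell(\xi)$. Using the preceding gradient bound, (B.1), and $\lambda=\rho^{2+5/p}\le\rho^5$, we obtain
$$\mathbb E\|v_\ell\|^2\le\frac{C(LV+nL^2r^2\iota)}{\bar M}=\frac{C\epsilon^2(\lambda+n\rho^2\iota)}{\bar M}\le\frac{C\epsilon^2}{C_1}. \tag{B.3}$$
By Jensen's inequality, the same bound holds for $v=\frac1m\sum_\ell v_\ell$.

*The gradient estimate.* Let $\mathbb E_k$ condition on everything preceding step 3 of iteration $k$. With $\phi=f+\langle v,\cdot\rangle$ and $x=x^k$,
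$$\frac1m\sum_\ell y_\ell^j=\phi_\mu(u^j)+\varepsilon_j .$$
The pairs $(u^j,\varepsilon_j)$ are conditionally i.i.d., and $\mathbb E_k[\varepsilon_j\mid u^j]=0$. By (B.2) and Jensen's inequality over the agents,
$$n\,\mathbb E\varepsilon_j^2\le\frac{CnL^2r^4\iota}{B\mu^2}\le\frac{C\epsilon^2}{C_1}. \tag{B.4}$$

Proposition IV.1 and $Q=32n$ give
$$\|\mathbb E_kg^k-\nabla f(x^k)\|\le\|v\|+L\mu,$$
$$\mathbb E_k\|g^k-\mathbb E_kg^k\|^2\le\tfrac1{16}\big(\|\nabla f(x^k)\|+\|v\|+L\mu\big)^2+\tfrac n{32}\mathbb E_k\varepsilon_1^2 .$$
We have $\frac54L\mu=\epsilon/16$. For large $C_1$, (B.3) and (B.4) thus imply
$$\mathbb E\|g^k-\nabla f(x^k)\|\le\tfrac14\mathbb E\|\nabla f(x^k)\|+\tfrac{\epsilon}{10}.$$

*Descent.* For $g\neq0$, we have $\langle\nabla f,g/\|g\|\rangle\ge\|\nabla f\|-2\|g-\nabla f\|$. Smoothness gives the usual inequality for normalized steps,
$$f(x^{k+1})\le f(x^k)-\mu\|\nabla f(x^k)\|+2\mu\|g^k-\nabla f(x^k)\|+\tfrac12L\mu^2 ,$$
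which also holds if $g^k=0$. Taking expectations and summing,
$$\frac1{2\bar k}\sum_{k<\bar k}\mathbb E\|\nabla f(x^k)\|\le\frac{\Delta}{\mu\bar k}+\frac\epsilon5+\frac{L\mu}2\le\frac\epsilon4+\frac\epsilon5+\frac\epsilon{40}<\frac\epsilon2 .$$

*Time.* The number of slots is at most
$$1+\bar k(2QB+D)+\Big(1+\frac{\bar k\sqrt n}{\rho}\Big)\big((n+1)M+\bar M\big)\le CK(n^2\rho^4\iota+D),$$
where we used $\rho\le K$. Each agent broadcasts $Q\bar k$ scalars. ∎

## Appendix C. A Hidden Chain

The following objective can be optimized only by discovering a sequence of random *keys* $\omega_i$ in order. Properties (P4) and (P5) state that many keys are revealed by weak signals at well-spread locations.

**Proposition C.1 (hidden chain).** There is an absolute constant $C_2$ with the following property. Let $J\ge2$ and $d\ge1$ be integers. Let $R\ge16$ and $T\le R^{2^{J-1}-1}$ be powers of two. Put $\Gamma_0=(C_2R)^J$ and $q=(6/R)^d$. Then there exist:

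- independent random keys $\omega_1,\dots,\omega_I$, where $T\le I\le\Gamma_0T$;
- sets $A_i\subset\mathbb R^{J(2d+1)}$, with $A_i$ determined by $\omega_i$;
- functions $\Psi,\Psi^{[1]},\dots,\Psi^{[I]}$ on that space, determined by the keys;
- a coordinate projection $z$ onto $\mathbb R^{J-1}$, a fixed set $\mathcal I$ of $T$ indices, and fixed boxes $Z_i\subset[-\Gamma_0T,\Gamma_0T]^{J-1}$ for $i\in\mathcal I$.

They satisfy:

- **(P1)** $\Psi$ is nonnegative and $\Gamma_0$-smooth, $\Psi(0)\le\Gamma_0T$, and $\|\nabla\Psi\|\ge1$ outside $A_I$.
- **(P2)** $\mathbb P(\theta\in A_i)\le q$ for each fixed $\theta$ and $i$.
- **(P3)** $\Psi^{[i]}$ depends only on $\omega_1,\dots,\omega_i$. It equals $\Psi$ outside $A_i\cup\dots\cup A_I$. For $i\ge2$, it equals $\Psi^{[i-1]}$ outside $A_{i-1}$.
- **(P4)** For $i\in\mathcal I$, changing $\omega_i$ changes $\Psi^{[i]}(\theta)$ by at most $\Gamma_0\mathbf 1\{z(\theta)\in Z_i\}$.
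- **(P5)** For every $r\ge1$, each point is within sup-norm distance $r$ of at most $\Gamma_0r$ of the boxes.

*Proof.* Constants in this proof are absolute.

**Step 1: Ingredients.** Let $\mathcal C$ be a maximal $6$-separated subset of the ball of radius $R$ about the origin of $\mathbb R^d$. A volume comparison gives $|\mathcal C|\ge1/q$. All keys will be independent and uniform on $\mathcal C$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $C_0=1+36\|\sigma'\|_\infty$. Fix a smooth nonincreasing function $S$ that equals $1$ on $(-\infty,1/9]$ and $0$ on $[4/9,\infty)$.

Choose smooth nonincreasing functions $\chi,E,\Lambda$ on $[0,\infty)$. They are constant on $[0,1/2]$, their first two derivatives are bounded by $C$, and:

- $\chi=1$ on $[0,1]$ and $\chi=0$ on $[2,\infty)$;
- $E\le3$, $E(2)\ge1$, $E'\le-1$ on $[1,2]$, and $E=0$ on $[3,\infty)$;
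- $1\le\Lambda\le2$, and $\Lambda'\le-1/(4R)$ on $[1,3R]$.

**Step 2: The recursion.** Choose powers of two $k_1=1,k_2,\dots,k_J$ with product $T$ and $k_j\le Rk_1\cdots k_{j-1}$. This is possible by the bound on $T$. Put $H_0=1$ and $H_j=180C_0Rk_jH_{j-1}$. Then
$$k_j\le H_{j-1},\qquad k_1\cdots k_j\le H_j,\qquad H_J=(180C_0R)^JT .$$

We construct functions $P_j:\mathbb R^{j(2d+1)}\to[0,H_j]$, starting from $P_0=0$. Write $H=H_{j-1}$ and $k=k_j$. Take $k$ copies $P^0,\dots,P^{k-1}$ of $P_{j-1}$, with independent keys but the same variable $x$. Take new keys $c_1,\dots,c_k$, a new scalar variable $z_j$, and new variables $y_0,y_1\in\mathbb R^d$. Put
$$\tau=z_j/H,\qquad \pi_b=P^b(x)/H,\qquad \delta_0=0,\qquad \delta_b=\|y_{b\bmod2}/H-c_b\|\quad(1\le b\le k).$$

For $0\le b\le k$, define the windows
$$v_b=\sigma(\tau-2b+2)-\sigma(\tau-2b),\qquad w_b=\sigma(\tau-2b+1)-\sigma(\tau-2b-1).$$
At the ends, replace the first term of $v_0$ by $1$, and the second terms of $v_k$ and $w_k$ by $0$. Then $\sum_bv_b=1$ and $\sum_bw_b=\sigma(\tau+1)$.

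Let $\vartheta_u(\tau)=\int_0^\tau\sigma(t+3)\sigma(u+1-t)\,dt$. It equals $\tau$ on $[-2,u]$ and has zero derivative outside $(-3,u+1)$. Define
$$G=\sum_{b=0}^kv_b\chi(\delta_b),\qquad U_k=E(\delta_k),$$
$$U_b=E(\delta_b)\big[2-\pi_b+S(\pi_b)\Lambda(\delta_{b+1})\big]+E(\delta_{b+1})\Lambda(\delta_b)\qquad(b<k),$$
$$\Phi=C_0\big[\vartheta_{20k+2}(\tau)-2\vartheta_{20k}(\tau)G\big]-\sum_{b=0}^kw_bU_b,\qquad P_j=4RH(\Phi+22C_0k).$$

Being near $c_b$ exposes copy $b$. Making that copy small exposes a slope toward $c_{b+1}$. The last term of $U_b$ is a slope back toward $c_b$, which removes unwanted stationary points.

Order the keys as follows: those of copy $0$, then $c_1$, those of copy $1$, then $c_2$, and so on, ending with $c_k$. For the $i$th key of $P_J$, let $A_i$ be the set on which its distance $\delta$ is less than $3$. Separation of $\mathcal C$ gives (P2). Let $\mathcal I$ index the $T$ keys of level one. The total number of keys is at most $JT$.

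**Step 3: Values.** By induction, $\pi_b\in[0,1]$, so $0\le U_b\le18\le C_0$. Also $G\in[0,1]$, and $G=1$ for $\tau\le0$. Hence $-22C_0k\le\Phi\le23C_0k$, which gives $0\le P_j\le H_j$.

If $\chi(\delta_k)=0$, then $G=0$ for $\tau\ge2k-1$, so $\Phi\ge-2C_0k$. If $G=1$ and $\tau\ge20k$, then $\Phi\le-17C_0k$. Consequently,
$$\chi(\delta_k)=0\ \Rightarrow\ P_j\ge\tfrac49H_j,\qquad\qquad G=1,\ \tau\ge20k\ \Rightarrow\ P_j\le\tfrac19H_j. \tag{C.1}$$

**Step 4: Smoothness.** Suppose that $P_{j-1}$ is $L'$-smooth, with $L'\ge1$. Its range gives $\|\nabla P^b\|^2\le2L'H$.

View $\Phi$ as a function of $\tau$, $y_0/H$, $y_1/H$ and the $\pi_b$. Only a bounded number of windows are active at any point. Its first and second derivatives that involve some $\pi_b$ are bounded by $C$. Its remaining second derivatives are bounded in operator norm by $Ck$. These bounds do not depend on $d$, since the radial profiles are constant near zero.

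By the chain rule and $k\le H$,
$$\|\nabla^2P_j\|\le CR\big(k/H+\sqrt{L'/H}+L'\big)\le CRL' .$$
Thus $P_J$ is $(CR)^J$-smooth.

**Step 5: Gradients.** For $b\ge1$, the window $v_b$ vanishes on $\tau\le0$. The term containing $G$ is therefore nondecreasing in $\delta_b$. With the convention $E(\delta_{k+1})=0$, differentiation gives
$$\frac{\partial\Phi}{\partial\delta_b}\ge(w_{b-1}+w_b)|E'(\delta_b)|+\big[w_{b-1}E(\delta_{b-1})S(\pi_{b-1})+w_bE(\delta_{b+1})\big]|\Lambda'(\delta_b)| \tag{C.2}$$
for $1\le b\le k$, and
$$\frac{\partial\Phi}{\partial\pi_b}\ge w_bE(\delta_b) \tag{C.3}$$
for $0\le b<k$.

Define convex sets recursively by $\mathcal K_0=\mathbb R^0$ and
$$\mathcal K_j=\mathcal K_{j-1}\times[-H,(20k+1)H]\times\{\|y_0\|\le RH\}\times\{\|y_1\|\le RH\}.$$
We claim that
$$\operatorname{dist}(\theta,\mathcal K_j)\le1\ \text{ and }\ P_j(\theta)>H_j/9\quad\Longrightarrow\quad\|\nabla P_j(\theta)\|\ge1. \tag{C.4}$$
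This is vacuous for $j=0$. For $j\ge1$, the distance condition implies $\tau\in[-2,20k+2]$ and $\delta_b\le3R$.

First suppose that $G\in\{0,1\}$. Then $G$ is at an extremum, so $\partial_\tau G=0$. By (C.1), the case $G=1$, $\tau\ge20k$ is excluded. The first term of $\Phi$ thus has $\tau$-derivative $\pm C_0$, while $|\sum_bw_b'U_b|\le C_0-1$. This proves the claim in this case.

Now suppose that $0<G<1$. There are two cases.

*(a) $\tau$ lies in none of the intervals $[2b,2b+1]$, $0\le b<k$.* Then $v_b=1$ for some $b$, so $G=\chi(\delta_b)$. Hence $b\ge1$ and $\delta_b\in[1,2]$. We have $w_{b-1}+w_b=1$, and $\delta_b$ is the only active distance that involves $y_{b\bmod2}$. By (C.2), the gradient of $P_j$ in that variable has norm at least $4R$.

*(b) $\tau\in[2b,2b+1]$ for some $0\le b<k$.* Then $w_b=1$. Only $\delta_b,\delta_{b+1},\pi_b$ are active, and they involve different variables. Since $0<G<1$, one of the following holds.

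- One of the two distances lies in $[1,2]$. The corresponding derivative of $\Phi$ is at least $1$.
- $\delta_b>2$ and $\delta_{b+1}<1$. Then $\partial\Phi/\partial\delta_b\ge1/(4R)$.
- $\delta_b<1$, $\delta_{b+1}>2$ and $\pi_b\le1/9$. Then $\partial\Phi/\partial\delta_{b+1}\ge1/(4R)$.
- $\delta_b<1$, $\delta_{b+1}>2$ and $\pi_b>1/9$. Then $\partial\Phi/\partial\pi_b\ge1$, and $\|\nabla P^b(x)\|\ge1$ by induction.

In each case, the factor $4R$ in the definition of $P_j$ gives (C.4).

**Step 6: Extension to the whole space.** Let $\Pi_j$ be the projection onto $\mathcal K_j$. We have
$$\langle\nabla P_j(\theta),\theta-\Pi_j\theta\rangle\ge0. \tag{C.5}$$
To see this, consider each block separately.

- For $x$, use induction and (C.3).
- For $y_0$ and $y_1$, use (C.2) and the inequality $\langle y,y/H-c\rangle\ge0$, valid for $\|y\|\ge RH$ and $c\in\mathcal C$.
- For $z_j$, note that $\partial_\tau\Phi\le0$ when $\tau\le-1$, and $\partial_\tau\Phi\ge0$ when $\tau\ge20k+1$.

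Let $\psi$ be the Moreau envelope of $\operatorname{dist}(\cdot,\mathcal K_J)$ with parameter one. It is nonnegative and $1$-smooth, it vanishes at $0$, and
$$\nabla\psi(\theta)=\frac{\theta-\Pi_J\theta}{\max\{1,\operatorname{dist}(\theta,\mathcal K_J)\}}.$$
Set $\Psi=P_J+\psi$. By (C.5), $\|\nabla\Psi\|^2\ge\|\nabla P_J\|^2+\|\nabla\psi\|^2$. Outside $A_I$, (C.1) and (C.4) show that this is at least one. This proves (P1).

**Step 7: Dependence on the keys.** To *delete* a key means to replace its factors $E(\delta)$ and $\chi(\delta)$ by zero, while keeping $\Lambda(\delta)$. Obtain $\Psi^{[i]}$ from $\Psi$ by deleting all keys of index at least $i$. The two equalities in (P3) are immediate. The bounds of Step 3 remain valid after deletions.

Consider a key $c_b$ of index greater than $i$. Its immediate predecessor in the ordering is also deleted. The key can appear only in the terms
$$E(\delta_{b+1})\Lambda(\delta_b)\qquad\text{and}\qquad E(\delta_{b-1})S(\pi_{b-1})\Lambda(\delta_b).$$
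The first term is absent or zero, since $c_{b+1}$ comes later in the ordering.

At a level $j\ge2$, the predecessor is the last key of copy $b-1$. Then $\pi_{b-1}\ge4/9$ by (C.1), so the second term vanishes as well.

At level one, take the largest copy whose first key is the given key. It is not $P_J$, since the index exceeds one. By maximality, it is copy $b'\ge1$ of its parent, and the predecessor is that parent's key $c_{b'}$. The whole copy enters only through a product with the deleted factor $E(\delta_{b'})$. This proves (P3).

**Step 8: Locations of the signals.** A key $i\in\mathcal I$ has an address $(b_2,\dots,b_J)$, where $b_j$ is the copy that contains it at level $j$. Put
$$z=(z_2,\dots,z_J),\qquad Z_i=\prod_{j=2}^J\big[(2b_j-1)H_{j-1},\,(2b_j+2)H_{j-1}\big].$$
Changing the key changes its level-one copy by at most $H_1$. Level $j$ multiplies this change by at most $CRw_{b_j}$, and $w_{b_j}$ vanishes outside the $j$th interval. This gives (P4).

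The number of boxes within distance $r$ of a point is at most $\prod_{j=1}^J\min\{k_j,\ r/H_{j-1}+3\}$. Let $j_0\le J$ be the largest index with $H_{j_0-1}\le r$. The factors below $j_0$ have product at most $H_{j_0-1}$. The factor at $j_0$ is at most $4r/H_{j_0-1}$, and each later factor is at most $4$. The product is at most $4^Jr$, which gives (P5). ∎

## Appendix D. Proof of Theorem VI.3

### 1) Parameters and scaling

Let $R\in[16,K]$ be a power of two, to be chosen at the end. Put
$$J=\Big\lceil\log_2\frac{\log K}{\log R}\Big\rceil+2,\qquad d=\Big\lceil\frac{7\log K}{\log(R/6)}\Big\rceil,\qquad \Gamma=C_3\Gamma_0\log^2K,$$
where $C_3=C_3(s,\beta)$ is large. Let $T$ be the largest power of two not exceeding $K/(16\Gamma^2)$. Our choices of $R$ will ensure $T\ge16$ and $n\ge J(2d+1)$; any extra coordinates are ignored.

Proposition C.1 applies, with $q\le K^{-7}$ and $I\le K$. We use horizons $N\le K^5$, so $INq\le0.01$ for large $K$. We prove that
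$$\mathsf T^\star(\epsilon)\ge cK(\rho^4+D)/\Gamma^8. \tag{D.1}$$

The instances have the form
$$F(\theta,\xi)=\frac{16\Gamma\epsilon^2}L\,(\Psi+W)\Big(\frac{L\theta}{4\Gamma\epsilon},\xi\Big),\qquad \mathbb E_\xi W=0 .$$
Put $\lambda'=\lambda/(16\Gamma^2)$. Assumption II.1 holds if $\Psi+W$ is $\Gamma$-smooth in $\theta$ and $W(\theta,\cdot)\in\mathcal H(\Gamma\lambda')$. From now on, queries and responses are written in the rescaled variables.

Let $t_i$ be the first slot whose query lies in $A_i$. By (P1), $\|\nabla f\|\ge4\epsilon$ outside $A_I$. An $\epsilon$-accurate algorithm therefore outputs a point of $A_I$ with probability at least $3/4$. On any admissible instance,
$$\mathbb P(t_I\le N)\le\tfrac14\quad\Longrightarrow\quad\text{the expected finishing time is at least }N/2. \tag{D.2}$$

### 2) Keys are found in order

**Lemma D.1 (no skipping).** Let $W$ be independent of the keys. Suppose that the query in slot $t$ depends on responses only through those of slots up to $t-D'$, where $D'\ge1$. Let $\mathcal G$ be the event that, for every $i\ge2$,
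$$t_i\le N\ \Longrightarrow\ t_{i-1}\le t_i-D' .$$
Then $\mathbb P(\mathcal G^c)\le INq$.

*Proof.* Consider the earliest violation, at slot $t=t_i$. By minimality, a visit to $A_{i-1}\cup\dots\cup A_I$ by slot $t-D'$ would imply $t_{i-1}\le t-D'$. So there was no such visit.

By (P3), the first $t$ queries coincide with those of the run on $\Psi^{[i-1]}+W$ with the same seed and samples. That run is independent of $\omega_i$. By (P2), it visits $A_i$ within $N$ slots with probability at most $Nq$. Sum over $i$. ∎

To obtain the delay term, take $W=0$ and let agent 1 own all coordinates. Set $F_1=0$ and $F_\ell=\frac m{m-1}F$ for $\ell\ge2$. This is admissible since $2\Gamma_0\le\Gamma$. Delay every message by exactly $D$.

Apply Lemma D.1 with $D'=D$ and $N=(T-1)D$. On $\mathcal G$ we have $t_I>N$. Averaging over the keys and using (D.2) gives
$$\mathsf T^\star(\epsilon)\ge cKD/\Gamma^2. \tag{D.3}$$
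With $D'=1$, the same argument gives $cK/\Gamma^2$ for centralized algorithms.

These bounds imply (D.1) if $\rho^4\le C\Gamma^6$. We may therefore assume $\rho^4\ge C\Gamma^6$ with $C$ large. In particular, $\lambda'\ge1$.

### 3) The dependence on the sample

Give all agents the same cost and the same sample. It then suffices to consider a centralized algorithm, with $D'=1$. Let
$$\xi=\varsigma\,(\zeta+3\cdot\mathbf 1)/4,$$
where $\zeta$ is uniform on $[0,1]^s$ and $\varsigma$ is an independent uniform sign.

Let $r_\star=2^{j_\star}$ be the largest power of two not exceeding $(\lambda')^{p/(2p+5)}$. Then $\rho/(8\Gamma)\le r_\star\le K$. For $0\le j\le j_\star$, put
$$\ell_j=(4^j/\lambda')^{1/\beta}\le1.$$

Let $\varphi$ be a smooth tensor-product bump on $\mathbb R^{J-1+s}$ with values in $[0,1]$. It equals one on the unit cube $[0,1]^{J-1+s}$ and is supported in $(-1,2)^{J-1+s}$. With independent standard Gaussian coefficients $\gamma_{j,\kappa}$, define
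$$W_0(z,\zeta)=\sum_{j=0}^{j_\star}4^j\sum_\kappa\gamma_{j,\kappa}\,\varphi\big((z/2^j,\zeta/\ell_j)-\kappa\big).$$
At scale $j$, the index $\kappa$ ranges over the integer vectors whose unit cell meets the rescaled image of $[-K,K]^{J-1}\times[0,1]^s$. Set
$$W(\theta,\xi)=W_0\big(z(\theta),4\xi-3\cdot\mathbf 1\big)-W_0\big(z(\theta),-4\xi-3\cdot\mathbf 1\big).$$
Since $W_0$ vanishes unless $\zeta\in(-2,3)^s$, we have $W=\varsigma W_0(z,\zeta)$ on the support of $\xi$. In particular, $\mathbb E_\xi W=0$.

There are at most $K^{CJ}$ coefficients. With probability at least $0.99$, all have absolute value at most $C\sqrt{J\log K}$.

At any point, at most $3^{J-1+s}$ bumps per scale are nonzero. After multiplication by $4^j$, each bump has Hessian in $z$ bounded by $CJ$. Its derivatives in $\zeta$ of orders $1,\dots,\beta$ are bounded by $C4^j\ell_j^{-\beta}=C\lambda'$. There are at most $1+\log_2K$ scales. For large $C_3$, the instance is therefore admissible with probability at least $0.99$.

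Until the last step, probabilities refer to the unconditioned Gaussian coefficients.

### 4) A successful run finds many keys cheaply

For a small constant $c_0=c_0(s,\beta)$, set
$$N_0=\lfloor c_0r_\star^4/\Gamma^2\rfloor\ge1,\qquad N=TN_0/16,\qquad M_j=\Gamma^22^jN_0 .$$
Call a query *$j$-near* $i\in\mathcal I$ if its $z$-coordinate is within sup-norm distance $2^{j+1}$ of $Z_i$.

For $i\in\mathcal I$ with $i\ge3$, let $\mathcal E_i$ be the event that:

- $\mathcal G$ holds, $t_i\le N$, and $t_i-t_{i-2}\le N_0$;
- for every $j\le j_\star$, at most $M_j$ of the first $t_i$ queries are $j$-near $i$.

Suppose that $\mathcal G$ holds and $t_I\le N$. Since $\sum_{i\ge3}(t_i-t_{i-2})\le2N$, at most $T/8$ indices violate the first condition.

By (P5), each query is $j$-near at most $2^{j+1}\Gamma$ indices. Thus at most $T/(8\Gamma)$ indices violate the second condition at a given scale. There are at most $\Gamma$ scales.

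At least $3T/4-2\ge T/2$ of the events $\mathcal E_i$ therefore occur. It follows that
$$\mathbb P(t_I\le N)\le INq+2\max_i\mathbb P(\mathcal E_i). \tag{D.4}$$

### 5) A given key is unlikely to be found cheaply

Fix $i$. On $\mathcal E_i$, the first $t_i$ queries coincide with those of the run on $\Psi^{[i]}+W$. Consider that run for $N$ slots.

A *$j$-collision* is a pair of slots $u<t$ such that:

- $t_{i-2}<t\le t_{i-2}+N_0$;
- query $u$ is among the first $M_j$ queries that are $j$-near $i$;
- $\|\zeta^t-\zeta^u\|_\infty\le2\ell_j$.

Let $X_j$ count these pairs. The first two conditions are determined before $\zeta^t$ is drawn, even if the algorithm sees each sample before acting. Hence
$$\mathbb EX_j\le N_0M_j(4\ell_j)^s=4^s\Gamma^2N_0^2\,2^{(2p+1)j}(\lambda')^{-p}.$$
Since $(\lambda')^p\ge r_\star^{2p+5}$ and $2p-3\ge1$, summing a geometric series gives
$$\sum_{j=0}^{j_\star}16^{-j}\,\mathbb EX_j\le2\cdot4^s\,\Gamma^2\frac{N_0^2}{r_\star^8}\le\frac{Cc_0^2}{\Gamma^2}. \tag{D.5}$$

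*Stopping the run.* Stop at query $t$, without answering it, as soon as one of the following occurs:

1. $t>t_{i-2}+N_0$;
2. $\theta^t\in A_{i-1}$ and no earlier query lies in $A_{i-2}$;
3. for some $j$, more than $M_j$ of the first $t$ queries are $j$-near $i$;
4. slot $t$ completes a $0$-collision.

This rule uses only the samples and queries up to slot $t$ and the keys preceding $\omega_i$. On $\mathcal E_i$, none of the first three events occurs up to slot $t_i$. Thus
$$\mathbb P(\mathcal E_i)\le\mathbb EX_0+\mathbb P(\text{the stopped run visits }A_i). \tag{D.6}$$

*A reference run.* Obtain $\bar\Psi$ from $\Psi^{[i]}$ by replacing $\omega_i$ with a fixed value. The run on $\bar\Psi+W$, stopped by the same rule, is independent of $\omega_i$. It visits $A_i$ with probability at most $Nq$.

Let $g=\Psi^{[i]}-\bar\Psi$. By (P3) and (P4), $|g|\le\Gamma$, and $g(\theta)=0$ unless $\theta\in A_{i-1}$ and $z(\theta)\in Z_i$. Call an answered query in that set *sensitive*. By rules 1 and 2, all sensitive queries occur in the window $(t_{i-2},t_{i-2}+N_0]$.

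*Absorbing the signal into the coefficients.* Condition on the keys, the seed and all samples. The noise in response $t$ is a linear form $\langle a_t,\gamma\rangle$. After subtracting $\bar\Psi(\theta^t)$ from the responses, the two stopped runs have the form of Lemma A.1, with $g_t=g(\theta^t)$. It remains to construct $h$.

For a sensitive query $t$ and a scale $j$, choose a cell that contains $(z(\theta^t),\zeta^t)$. Its bump equals one at that query. Call the corresponding coefficient *private* if the bump vanishes at every other answered query.

Suppose that this coefficient is not private. Then another answered query is within $2^{j+1}$ in $z$ and within $2\ell_j$ in $\zeta$. Both queries are $j$-near $i$, and the later one lies in the window. By rule 3, they form a $j$-collision. By rule 4, the coefficient at scale zero is therefore always private.

Let $j(t)$ be the largest scale at which the coefficient of $t$ is private. Set that entry of $h$ equal to $\varsigma^tg(\theta^t)4^{-j(t)}$. Do this for every sensitive query, and set all other entries to zero. Privacy gives $\langle a_t,h\rangle=g(\theta^t)$ for every answered query.

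If $j(t)<j_\star$, then $t$ belongs to a collision at scale $j(t)+1$. Each collision contains two queries. By (D.5),
$$\mathbb E\|h\|^2\le\Gamma^2\Big(\frac{N_0}{r_\star^4}+\sum_{j=1}^{j_\star}2\cdot16^{-(j-1)}\,\mathbb EX_j\Big)\le c_0+Cc_0^2 .$$

Apply Lemma A.1 and remove the conditioning by Jensen's inequality. Together with (D.5) and (D.6), this gives
$$\mathbb P(\mathcal E_i)\le Cc_0^2+Nq+\tfrac12\sqrt{c_0+Cc_0^2}\le0.06$$
for small $c_0$.

### 6) Completing the proof

By (D.4), $\mathbb P(t_I\le N)\le0.13$. The instance is admissible with probability at least $0.99$, so some fixed admissible instance has $\mathbb P(t_I\le N)\le1/4$. By (D.2), the expected finishing time on that instance is at least
$$N/2\ge cK\rho^4/\Gamma^8 .$$
Together with (D.3), this proves (D.1).

For part 1, take $R=16$. Then $\Gamma\le\log^CK$. Also $J(2d+1)=O(\log K\log\log K)$, which is at most $\log^2K$ for large $K$.

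For part 2, take a power of two $R\in[K^\alpha,2K^\alpha)$, with $\alpha>0$ fixed. For large $K$, we have $J\le\log_2(1/\alpha)+3$ and $d\le8/\alpha+1$. The dimension is thus bounded in terms of $\alpha$, and $\Gamma\le K^{\alpha J+o(1)}$. Choosing $\alpha$ small gives $\Gamma^8\le cK^\eta$ for large $K$.

In both cases $T\ge16$ for large $K$, as required. ∎
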